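# One Norm, All Rounds: A Short Convergence Proof for FedGMT via Relative Gradient Error

Claude

*Autonomous unpublished manuscript*

## Abstract

`FedGMT` (Li et al., 2025) is a federated learning method that combines dual variables with an exponential moving average (EMA) of past global models. Its main theorem gives an $\mathcal O(1/T)$ rate for smooth non-convex losses under partial participation. The existing proof, which treats exact local solves, couples three auxiliary sequences and solves for the weights of a Lyapunov function. We give a short proof that needs no Lyapunov function. In a single norm taken over all rounds and clients, the update direction differs from the true gradient by at most half its own length, plus a term bounded independently of $T$. The theorem then follows by completing squares. The proof is self-contained, covers the whole stated parameter range, and gives explicit constants.

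## 1. Introduction

In federated learning (FL), a server trains one model on data held by many clients and contacts only a few of them in each round (McMahan et al., 2017). When the clients' data differ, their local updates pull toward different minimizers (Karimireddy et al., 2020). `FedDyn` (Acar et al., 2021) corrects this with one dual variable per client. `FedSMOO` (Sun et al., 2023) and `FedGMT` (Li et al., 2025) add terms that favor flat minima while keeping the $\mathcal O(1/T)$ rate.

These three methods share one proof scheme, which has two costs. ① It measures staleness by the distance from stored local models to the current average. This distance and the step length bound each other, so their recursions must be weighted until they cancel. ② Each modification of the local objective must be carried through all these estimates. For `FedGMT`, the EMA also requires a second-order recurrence.

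We avoid both costs by summing over the rounds first and comparing the update direction with the gradient in the resulting norm. Our contributions are the following.

- We prove Theorem 3.5 of Li et al. (2025) from two short lemmas. Like the original proof, ours concerns exact solutions of the quadratically penalized local problem. We show that the statement is false for a fixed number of noisy local steps.
- We obtain the explicit leading factor $2/\beta$ on a larger range of the penalty coefficient $\beta$.
- We cover the zero initialization of the dual variables, which the algorithm prescribes but the original argument does not treat under partial participation.

## 2. A Closer Look at the Analysis of FedGMT

This section fixes the recursion under study and explains where the existing proof spends its effort. Appendix B discusses other work and the origin of the ideas we use.

### 2.1. Preliminaries

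**Federated objective.** A set $\mathbb M$ of $M$ clients minimizes $\mathcal L=\frac1M\sum_m\mathcal L_m$ over $\mathbb R^d$, where $\mathcal L^*=\inf\mathcal L>-\infty$. In round $t$, the active set $\mathbb N^t$ is a uniformly random $N$-element subset of $\mathbb M$, independent of the past. We write $p=N/M$.

**The `FedGMT` recursion.** Li et al. (2025, Eqs. (25)–(29)) set up their analysis by replacing the Kullback–Leibler (KL) trajectory loss with a quadratic centered at the EMA model $e^t$, and minimizing exactly:

$$
\widetilde w_m^t=\arg\min_w\Big\{\mathcal L_m(w)-\langle u_m^t,w\rangle+\frac1{2\beta}\|w-e^t\|^2\Big\}.\tag{1}
$$

The minimizer exists and is unique when $\mathcal L_m$ is $L$-smooth and $\beta L<1$. It is defined for every client, although only the active ones compute it. They set

$$
w_m^t=\widetilde w_m^t,\qquad u_m^{t+1}=u_m^t-\tfrac1\beta(\widetilde w_m^t-w^t),\tag{2}
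$$

and the others keep their previous model and dual variable. With $u^t=\frac1M\sum_m u_m^t$, the server computes

$$
\overline w^{t+1}=\frac1N\sum_{m\in\mathbb N^t}w_m^t,\qquad w^{t+1}=\overline w^{t+1}-\beta u^{t+1},\qquad e^{t+1}=\alpha e^t+(1-\alpha)w^{t+1}.\tag{3}
$$

**Initialization.** The EMA model and all local models start at $w^0$. We treat both the *zero start* $u_m^0=0$, which the algorithm prescribes, and the *gradient start* $u_m^0=\nabla\mathcal L_m(w^0)$. The latter ensures $u_m^1=\nabla\mathcal L_m(w_m^0)$ for every client, a relation that the original proof uses.

### 2.2. Rethinking the Lyapunov Argument

Table 1 compares the two proofs. The original argument bounds the step length by the gradient and the staleness, and bounds the staleness by the step length. It adds multiples of both bounds to the descent inequality, chosen so that the result telescopes round by round.

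*Table 1.* Ingredients of the two proofs.

| | Li et al. (2025), Appendix D | This paper |
|---|---|---|
| Lemmas about the iterates | six | two |
| Lyapunov weights | two, from a linear system | none |
| Range of $\beta$ | from two polynomial inequalities | $\beta L\le p/8$, substituted directly |
| EMA term | second-order moment recurrence | one pathwise induction |

**Motivation**: The theorem bounds a sum over rounds, so nothing has to decrease in any single round. Gradient descent tolerates an error of half the length of its direction. It is enough to verify this condition for the run as a whole.

## 3. Proposed Proof

### 3.1. Measure Errors along the Whole Trajectory

For families of random vectors $a=(a_m^t)$ and $b=(b_m^t)$, define

$$
\langle a,b\rangle_T=\sum_{t=1}^T\frac1M\sum_{m\in\mathbb M}\mathbb E\langle a_m^t,b_m^t\rangle,\qquad \|a\|_T^2=\langle a,a\rangle_T.
$$

A family without a client index is regarded as constant in $m$. The client average $a\mapsto\bar a$ is the orthogonal projection onto such families. Our target is $\|g\|_T^2$, where $g^t=\nabla\mathcal L(\overline w^t)$.

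### 3.2. Reading the Dual Variables as Stored Gradients

Let $z^t=(e^t-w^t)/\beta$ be the EMA offset. The optimality condition of Eq. (1) is

$$
u_m^t-\tfrac1\beta(\widetilde w_m^t-w^t)=\nabla\mathcal L_m(\widetilde w_m^t)-z^t.\tag{4}
$$

By Eq. (2), an active client stores the right-hand side as its new dual variable. For $t\ge1$, define the update direction, the error of the stored value, and the error of the fresh value:

$$
v_m^t=\frac{\overline w^t-\widetilde w_m^t}{\beta},\qquad r_m^t=u_m^t-\nabla\mathcal L_m(\overline w^t),\qquad h_m^t=\nabla\mathcal L_m(\widetilde w_m^t)-z^t-\nabla\mathcal L_m(\overline w^t).
$$

Since $\overline w^t=w^t+\beta u^t$, Eq. (4) reads $v_m^t=u^t+h_m^t-r_m^t$. Also $u^t=g^t+\bar r^t$. Together with Eq. (3), this gives

$$
v=g+h-(r-\bar r),\qquad \overline w^{t+1}=\overline w^t-\frac\beta N\sum_{m\in\mathbb N^t}v_m^t.\tag{5}
$$

### 3.3. Convergence Analysis

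We need only part of the assumptions of Li et al. (2025).

**Assumption 3.1.** (Smoothness). Every $\nabla\mathcal L_m$ is $L$-Lipschitz.

**Assumption 3.2.** (Bounded gradient). Every coordinate of every $\nabla\mathcal L_m(w)$ is at most $G$ in absolute value. Hence $G_2:=\sup_{m,w}\|\nabla\mathcal L_m(w)\|\le\sqrt d\,G$.

The first round enters the bound through

$$
D=\mathbb E\mathcal L(\overline w^1)-\mathcal L^*,\qquad \Phi^0=\frac1M\sum_m\mathbb E\|w_m^0-\overline w^1\|^2,\qquad R^2=\frac1M\sum_m\mathbb E\|r_m^1\|^2.
$$

**Theorem 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold, that $0\le\alpha\le1/\sqrt{6NT}$, and that $0<\beta\le N/(8ML)$. For either start, the recursion (1)–(3) satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(\overline w^t)\|^2\le\frac2{\beta T}\Big(D+\frac{7M\beta^2L}{N}R^2+\frac{18\beta G_2^2}{N}\Big).\tag{6}
$$

*Moreover $R^2\le cL^2\Phi^0$, where $c=1$ for the gradient start or for $N=M$, and $c=2/(p\beta^2L^2)$ otherwise. Consequently, with $\kappa=\beta/(2\max\{1,cL,dG\})$,*

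$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(\overline w^t)\|^2\le\frac1{\kappa T}\Big(\mathbb E\mathcal L(\overline w^1)-\mathcal L^*+\frac{20M\beta^2L^2}{N}\Phi^0+\frac{18\beta G}{N}\Big).\tag{7}
$$

The proof is in Appendix C.

**Remark 3.4.** Eq. (7) is the inequality of Theorem 3.5 in Li et al. (2025), with the expectation over the random point $\overline w^1$ written out. Their condition is $\beta\le\sqrt{2N}/(\sqrt{135+5\sqrt5}\,ML)$, with $\sqrt2N$ in place of $\sqrt{2N}$ in their appendix. Both versions imply ours, because $135+5\sqrt5>128$. Their KL weight $\gamma$ and their assumptions on the network are used only to pass to Eq. (1), through $\gamma=\delta/(2\beta L_f)$. Under this relation, their condition on $\gamma$ restates the appendix's condition on $\beta$. Our $\kappa$ is independent of $T$ and $\alpha$, and depends on $M$ and $N$ only through $N/M$.

## 4. Further Analysis

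Nothing in this section is needed for the proof.

**Size of the Constants.** The original statement leaves $\kappa$ unspecified. Its derivation has $\kappa<\beta/2$, a coefficient of order $M\beta^2L^3/N$ on $\Phi^0$, and a last term quadratic in the Euclidean gradient bound (Li et al., 2025, Eqs. (49), (52), (53)). One factor of $L$ and one of $G$ are absent from the printed inequality, which is why they appear in our $\kappa$. For the gradient start, Eq. (6) gives the bound

$$
\frac2{\beta T}\Big(D+\frac{7M\beta^2L^3}{N}\Phi^0+\frac{18\beta G_2^2}{N}\Big).
$$

This is at least as strong as the printed inequality with those factors restored and any $0<\kappa\le\beta/2$. For the zero start, clients that miss round $0$ have $\|r_m^1\|\le G_2$. Thus $R^2\le L^2\Phi^0+G_2^2$, and the same bound holds with $\beta G_2^2$ added inside the parentheses.

**Necessity of Accurate Local Solves.** The implemented algorithm takes $K$ stochastic gradient steps of size $\eta$ on the KL-regularized loss. Eq. (7) is false for that procedure. Take $M=N=K=d=1$, $\mathcal L(w)=\cos w$, and the input-independent network $f(w)=\frac14(2+\cos w,\,2-\cos w)$. Let the stochastic gradient of $\mathcal L$ be $-\sin w\pm\pi/(4\eta)$, with independent fair signs. All the assumptions of Li et al. (2025) hold. Given the past, $\overline w^{t+1}=a\pm\pi/4$ for some $a$, and

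$$
\tfrac12\big(\sin^2(a+\pi/4)+\sin^2(a-\pi/4)\big)=\tfrac12.
$$

So the left side of Eq. (7) equals $1/2$ for all $T,\alpha,\beta,\gamma$, while the right side is at most $(2+18\beta)/(\kappa T)$.

**Other Local Solvers.** Let $\widetilde w_m^t$ be the square-integrable output of any local procedure, with $\mathbb N^t$ independent of the past and of these outputs jointly. Define a client-dependent residual $z_m^t$ by Eq. (4). Appendices C.1 and C.2 never use the form of $z$, so Eq. (13) holds unchanged. The average squared gradient is then $\mathcal O(1/T)$ plus nine times the mean squared residual.

## 5. Conclusion

Measured over the whole run, `FedGMT` is gradient descent with relative error one half and a bounded additive error. This gives its convergence theorem without a Lyapunov function. The EMA enters only through the residual $z$, so other modifications of the `FedDyn` local problem can be analyzed by bounding that one quantity.

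# Appendix

## A. Table of Notations

| Symbol | Meaning |
|---|---|
| $p,\ \lambda$ | $N/M$ and $\beta L$ |
| $g^t,\ v_m^t$ | global gradient at $\overline w^t$, update direction of client $m$ |
| $r_m^t,\ h_m^t$ | errors of the stored and the fresh dual value |
| $z^t$ | EMA offset $(e^t-w^t)/\beta$ |
| $D,\ \Phi^0,\ R$ | optimality gap, model disagreement and dual error after round $0$ |

## B. Related Work

The closest proofs are those of Acar et al. (2021), Sun et al. (2023) and Li et al. (2025), from which we keep the virtual iterates $\widetilde w_m^t$. Other relevant work falls into three directions.

① *Primal–dual FL.* Dai, Pan and Yan (2026) prove a non-convex $\mathcal O(1/T)$ rate for composite `FedDyn` from the zero start. They require each local residual to be small relative to that client's displacement, which the EMA offset need not be. Sun and Tao (2026) give a direct argument with centered multipliers and a client-averaged inner product, close in spirit to Eq. (5). It concerns `A-FedPD`, which also updates inactive clients. `FedDR` (Tran-Dinh et al., 2021) attains the same rate with a different server update.

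② *Stored gradients.* The identification of `FedDyn` with minibatch Point-SAGA (Defazio, 2016; Condat & Richtárik, 2024) is known; see Dai and Yan (2026). Eq. (5) is that identification with an offset. Reddi et al. (2016) analyze non-convex SAGA with a Lyapunov function on stored points. Zhu et al. (2026) bound its gradient error by recent steps, on an event where the delays are bounded.

③ *Short non-convex proofs.* Completing the square while keeping the negative step-length term is used for SARAH (Nguyen et al., 2017) and PAGE (Li et al., 2021). The SARAH analysis also absorbs summed errors into summed steps. Tracking the error of a stored gradient is central to EF21 (Richtárik et al., 2021). We borrow these devices. Our contribution is to combine them into Lemma C.1 for the implicit, perturbed update (1), and to deduce the theorem from it.

## C. Proof of Theorem 3.3

### C.1. Preliminary

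Put $\lambda=\beta L\le p/8\le1/8$. The vectors $g^t,v_m^t,r_m^t,h_m^t$ are determined before $\mathbb N^t$ is drawn, and each client is active with probability $p$. Eq. (5) and the convexity of $\|\cdot\|^2$ therefore give

$$
\sum_{t=1}^T\mathbb E\langle g^t,\overline w^t-\overline w^{t+1}\rangle=\beta\langle g,v\rangle_T,\qquad \sum_{t=1}^T\mathbb E\|\overline w^{t+1}-\overline w^t\|^2\le\beta^2\|v\|_T^2.\tag{8}
$$

By Assumption 3.1 and the triangle inequality,

$$
\|h\|_T\le\lambda\|v\|_T+\|z\|_T.\tag{9}
$$

### C.2. Descent with Relative Error

**Lemma C.1.** *With $B=2\|z\|_T+R/\sqrt p$, we have $\|v-g\|_T\le\frac12\|v\|_T+B$.*

*Proof.* Let $q_m^t=\nabla\mathcal L_m(\overline w^t)-\nabla\mathcal L_m(\overline w^{t+1})$. The vector $r_m^{t+1}-q_m^t=u_m^{t+1}-\nabla\mathcal L_m(\overline w^t)$ equals $h_m^t$ if $m$ is active and $r_m^t$ otherwise. Since $\|a\|^2\le\|a-b\|^2+2\langle a,b\rangle$,

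$$
\mathbb E\|r_m^{t+1}\|^2\le(1-p)\,\mathbb E\|r_m^t\|^2+p\,\mathbb E\|h_m^t\|^2+2\,\mathbb E\langle r_m^{t+1},q_m^t\rangle.
$$

Average over $m$ and sum over $1\le t<T$. Smoothness and Eq. (8) give $\|q\|_T\le\lambda\|v\|_T$, so by Cauchy–Schwarz

$$
\|r\|_T^2-R^2\le(1-p)\|r\|_T^2+p\|h\|_T^2+2\lambda\|v\|_T\|r\|_T.
$$

Rearranging and using $2\lambda/p\le1/4$, we get

$$
\|r\|_T^2\le\tfrac14\|v\|_T\|r\|_T+\big(\|h\|_T+R/\sqrt p\big)^2.
$$

For non-negative numbers, $x^2\le ax+b^2$ implies $x\le a+b$. Hence

$$
\|v-g\|_T\overset{(a)}\le\|h\|_T+\|r\|_T\le\tfrac14\|v\|_T+2\|h\|_T+R/\sqrt p\overset{(b)}\le\tfrac12\|v\|_T+B,
$$

where (a) uses Eq. (5) and $\|r-\bar r\|_T\le\|r\|_T$, and (b) uses Eq. (9). $\square$

Now sum the smoothness inequality

$$
\mathcal L(\overline w^{t+1})\le\mathcal L(\overline w^t)+\langle g^t,\overline w^{t+1}-\overline w^t\rangle+\tfrac L2\|\overline w^{t+1}-\overline w^t\|^2
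$$

over $1\le t\le T$ and take expectations. By Eq. (8), $2\langle g,v\rangle_T\le2D/\beta+\lambda\|v\|_T^2$. Equivalently,

$$
X:=\|g\|_T^2-\frac{2D}\beta\le\|g\|_T^2-2\langle g,v\rangle_T+\lambda\|v\|_T^2.\tag{10}
$$

Completing the square and applying Lemma C.1 in the form $\|v-g\|_T^2\le\frac12\|v\|_T^2+2B^2$ gives

$$
X\le\|v-g\|_T^2-\tfrac78\|v\|_T^2\le2B^2-\tfrac38\|v\|_T^2.\tag{11}
$$

Once $z$ is bounded, this already yields the $\mathcal O(1/T)$ rate. To obtain the stated coefficient of $R^2$, note that $r-\bar r$ is orthogonal to $g$. Thus $\langle g,v\rangle_T=\langle g,g+h\rangle_T$, and Eqs. (10) and (9) also give

$$
X\le\|h\|_T^2-\|g+h\|_T^2+\lambda\|v\|_T^2\le2\|z\|_T^2+\tfrac54\lambda\|v\|_T^2.\tag{12}
$$

If $X>0$, then $\|v\|_T^2\le\frac{16}3B^2$ by Eq. (11). So in all cases $X\le2\|z\|_T^2+\frac{20}3\lambda B^2$. Since $B^2\le8\|z\|_T^2+2R^2/p$, we conclude that

$$
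\|g\|_T^2\le\frac{2D}\beta+\frac{14\lambda}{p}R^2+9\|z\|_T^2.\tag{13}
$$

### C.3. Proof of Equation (6)

**Lemma C.2.** *If $\alpha\le1/8$, then $\|z^t\|\le4\alpha G_2$ and $\|u_m^t\|\le\frac32G_2$ for all $t$ and $m$.*

*Proof.* Both bounds hold at $t=0$. Suppose they hold at $t$. Each dual variable is either unchanged or replaced by $\nabla\mathcal L_m(\widetilde w_m^t)-z^t$, whose norm is at most $\frac32G_2$. By Eqs. (3) and (4),

$$
z^{t+1}=\frac\alpha\beta(e^t-w^{t+1})=\alpha\Big(\frac1N\sum_{m\in\mathbb N^t}\big(\nabla\mathcal L_m(\widetilde w_m^t)-u_m^t\big)+u^{t+1}\Big).
$$

Its norm is at most $\alpha(1+\frac32+\frac32)G_2=4\alpha G_2$. $\square$

If $NT\le36$, then $\|g\|_T^2\le TG_2^2\le36G_2^2/N$, and Eq. (6) holds. Otherwise $\alpha<1/8$, and Lemma C.2 gives

$$
9\|z\|_T^2\le144\,\alpha^2TG_2^2\le24G_2^2/N.
$$

Substituting into Eq. (13) and dividing by $T$ proves Eq. (6).

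### C.4. Proof of Equation (7)

It remains to compare $R$ with $\Phi^0$. Since $z^0=0$, every client active in round $0$ has $u_m^1=\nabla\mathcal L_m(w_m^0)$. For the gradient start, or when $N=M$, this holds for all clients, and smoothness gives $R^2\le L^2\Phi^0$.

For the zero start, an inactive client has $u_m^1-\nabla\mathcal L_m(w_m^0)=-\nabla\mathcal L_m(w^0)$. Eq. (4) gives $\beta\nabla\mathcal L_m(\widetilde w_m^0)=w^0-\widetilde w_m^0$, so $\beta\|\nabla\mathcal L_m(w^0)\|\le(1+\lambda)\|\widetilde w_m^0-w^0\|$. With $A=\frac1M\sum_m\|\widetilde w_m^0-w^0\|^2$, the triangle inequality yields

$$
\beta R\le\lambda\sqrt{\Phi^0}+(1+\lambda)\sqrt{(1-p)A}.
$$

Let $A_1=\mathbb E\frac1N\sum_{m\in\mathbb N^0}\|w_m^0-\overline w^1\|^2$ and $A_2=\mathbb E\|\overline w^1-w^0\|^2$. Expanding around the mean of the active clients gives $A=A_1+A_2$, while

$$
\Phi^0=pA_1+(1-p)A_2\ge p(1-p)A.
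$$

Hence $\beta^2R^2\le(1+2\lambda)^2\Phi^0/p\le2\Phi^0/p$.

In both cases $R^2\le cL^2\Phi^0$. Together with $G_2^2\le dG^2$, this shows that each term in the parentheses of Eq. (6) is at most $\max\{1,cL,dG\}$ times the corresponding term of Eq. (7). Theorem 3.3 follows. $\blacksquare$
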